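# Monotonicity of the Entropy of the Conditional Expectation for Log-Concave Inputs in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of the conditional mean decreases as the observation becomes noisier. We ask whether its differential entropy does too. For an input with a log-concave density in any dimension, observed in white Gaussian noise, we prove that this entropy is strictly decreasing in the noise variance. It falls at a rate between $10^{-3}$ and $1$ times the rate at which the output entropy grows. For such inputs, the inequality $h(X)-h(\mathsf E[X|Y])\le h(Y)-h(X)$ of Atalik, Köse and Gastpar can therefore be reversed up to a universal constant. The main step is a new third-moment inequality for strongly log-concave distributions. Monotonicity can fail for a scalar Gaussian mixture. It can also fail for a log-concave input in the plane if the noise is increased in only one coordinate. An application to remote source coding is given.

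## I. Introduction and Motivation

Consider the model
$$Y_s=X+\sqrt s\,W,\qquad \hat X_s=\mathsf E[X|Y_s],\qquad s>0,\tag{1}$$
where $W\sim\mathcal N(0,I_n)$ is independent of $X$. For inputs with finite covariance and finite entropy, Atalik, Köse and Gastpar [1] proved bounds which give
$$2h(X)-h(Y_s)\le h(\hat X_s)\le h(Y_s).\tag{2}$$
They noted that $h(\hat X_s)$ tends to $h(X)$ as $s\to0$ and to $-\infty$ as $s\to\infty$. They also pointed out several parallels between the entropy power of $\hat X_s$ and its variance.

The most basic property of that variance is that it decreases with $s$. This suggests a question that we have not found in the literature: *does $h(\hat X_s)$ move monotonically between its two limits?* Since $h(\hat X_s)$ governs the cost of describing the optimal estimate at high resolution, the question is whether a better observation always produces an estimate that is more expensive to describe.

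Data processing does not answer this. As we show below, degrading the observation can raise the entropy of the estimate, even for a log-concave input. Along the family (1), the answer depends on the skewness of the posterior.

### A. Contributions

- For log-concave $X$ in any dimension, we prove that $h(\hat X_s)$ is strictly decreasing in $s$ and that
$$10^{-3}\,[h(Y_s)-h(X)]\le h(X)-h(\hat X_s)\le h(Y_s)-h(X).\tag{3}$$
The right inequality is the one from [1]. The left inequality is new.
- We bound the normalized third moments of a strongly log-concave vector by the amount by which its total variance falls short of the Gaussian value. In dimension one, we reduce the best constant to a supremum over truncated Gaussians.
- We show that log-concavity cannot simply be dropped. We also show that scaling the noise cannot be replaced by increasing its covariance in the positive semidefinite order.

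### B. Related Work

Derivatives of information and estimation quantities in Gaussian noise are studied in [2], [3]. The evolution of the posterior covariance is also the basic computation of Eldan's stochastic localization [4]; see [5] for a recent use. Our derivative formula, Lemma 1, follows by these methods. The difficulty lies in determining its sign.

Yu [6] observed that convex order implies entropy order when the larger distribution is log-concave. This gives the qualitative bound $h(\hat X_s)\le h(X)$ for log-concave $X$. To compare two positive noise levels in this way, one would need the estimate itself to be log-concave, and conditional means do not inherit that property in general (Remark 3). The entropy of the score of a log-concave vector, a related quantity, is bounded in [7].

For an isotropic log-concave vector $Z$, Chen and Klartag [8] proved the sharp bound $\|\mathsf E Z^{\otimes3}\|^2\le4n$. Letwin [9] proved $\|\mathsf E[\langle Z,\theta\rangle ZZ^T]\|^2\le8$ for unit vectors $\theta$. Moment tensors of strongly log-concave vectors are bounded in [10]. These bounds do not vanish at the Gaussian. We need one that does, and its constant must be at most $1$.

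Our proof builds on the moment-map method of [8], which rests on [11], [12]. The new steps are to keep the curvature term discarded in [8], to estimate the energy of the Hessian through its square root, and to balance the resulting terms over triples of covariance eigenvalues.

### C. Outline

Section II presents the main results. Section III treats the scalar constant and inputs that are not log-concave. Section IV gives the application, and Section V considers general noise covariances. The longer proofs are in the appendices.

### D. Notation

Logarithms are natural, and $\|\cdot\|$ is the Hilbert–Schmidt norm. The entropy power is $N(X)=e^{2h(X)/n}/(2\pi e)$, and $J$ is the trace of the Fisher information matrix. We write $\mathsf{mmse}(s)=\mathsf E|X-\hat X_s|^2$. The identities of de Bruijn and Brown (see [2]) state that
$$\frac{d}{ds}h(Y_s)=\frac12J(Y_s),\qquad s^2J(Y_s)=ns-\mathsf{mmse}(s).\tag{4}$$

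A vector is *log-concave* if it has a log-concave density on $\mathbb R^n$. It is *strongly log-concave with parameter $s$* if its density is $g(x)e^{-|x|^2/2s}$ with $g$ log-concave. If $X$ is log-concave, every posterior in (1) is of this kind.

For a vector $U$ with nonsingular covariance $A$, put $Z=A^{-1/2}(U-\mathsf EU)$ and
$$\mathsf S(U)=\sum_{k=1}^n\big\|\mathsf E[(U_k-\mathsf EU_k)\,ZZ^T]\big\|^2 .$$
For $n=1$, this is the variance times the squared skewness. It is invariant under translations and rotations, and $\mathsf S(cU)=c^2\mathsf S(U)$. We write $\mathsf S(X|Y_s)$ for its value at the posterior.

### E. The Case of Gaussian Inputs

If $X\sim\mathcal N(0,K)$, then
$$h(\hat X_s)=\tfrac12\log\det\big(2\pi e\,K^2(K+sI)^{-1}\big)=2h(X)-h(Y_s).$$
Here $\mathsf S(X|Y_s)=0$, and the estimate loses entropy exactly as fast as the output gains it.

## II. Main Results

For other log-concave inputs, posterior skewness slows this loss.

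**Lemma 1 (Derivative of the entropy).** *If $X$ is log-concave, then $h(\hat X_s)$ is continuously differentiable for $s>0$, and*
$$\frac d{ds}h(\hat X_s)=-\frac12J(Y_s)+\frac1{2s^2}\,\mathsf E\,\mathsf S(X|Y_s).\tag{5}$$

*Proof.* See Appendix B. ∎

The following inequality shows that the second term never cancels the first.

**Theorem 1 (Third moments).** *Let $U\in\mathbb R^n$ be strongly log-concave with parameter $s$. Then*
$$\mathsf S(U)\le0.999\,\big(ns-\operatorname{tr}\operatorname{Cov}U\big).\tag{6}$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Monotonicity).** *Let $X\in\mathbb R^n$ be log-concave and let $c=10^{-3}$. In the model (1), for every $s>0$,*
$$c\,\frac d{ds}h(Y_s)\le-\frac d{ds}h(\hat X_s)\le\frac d{ds}h(Y_s).\tag{7}$$
*In particular, $h(\hat X_s)$ is strictly decreasing, and (3) holds.*

*Proof.* Apply Theorem 1 to each posterior, take expectations, and use (4):
$$0\le\mathsf E\,\mathsf S(X|Y_s)\le(1-c)\big(ns-\mathsf{mmse}(s)\big)=(1-c)\,s^2J(Y_s).$$
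Substituting in (5) gives (7). The decrease is strict because $J(Y_s)>0$.

As $s\to0$, we have $h(Y_s)\to h(X)$. Indeed, $h(Y_s)\ge h(X)$, and the reverse inequality holds in the limit by lower semicontinuity of relative entropy with respect to a Gaussian. Then (2) gives $h(\hat X_s)\to h(X)$. Integrating (7) proves (3). ∎

**Remark 1.** In terms of entropy powers, (3) reads
$$\frac{N(X)}{N(Y_s)}\le\frac{N(\hat X_s)}{N(X)}\le\left(\frac{N(X)}{N(Y_s)}\right)^{c}.$$
Moreover, (5) shows that the gap in the lower bound of (2) is nondecreasing in $s$. This proves, for log-concave inputs, the tightening with signal-to-noise ratio observed numerically in [1].

## III. Further Properties

### A. The Scalar Constant

Let $T_a$ be a standard Gaussian variable conditioned to exceed $a$, and put
$$\kappa=\sup_{a\in\mathbb R}\frac{\mathsf S(T_a)}{1-\operatorname{Var}T_a}.$$

**Proposition 1.** *For $n=1$, the best constant in (6) is $\kappa$, and Theorem 2 holds with $c=1-\kappa$.*

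*Proof.* We use the classical sign-change argument [14]. Take $s=1$. By Theorem 1, $\operatorname{Var}U\le1$, and $\mathsf S(U)=0$ if equality holds. Otherwise choose $a$ with $\operatorname{Var}T_a=\operatorname{Var}U$. This is possible because $\operatorname{Var}T_a$ is continuous, with limits $1$ and $0$. Reflect and translate $U$ so that its third central moment is nonnegative and $\mathsf EU=\mathsf ET_a$.

Let $f$ and $g$ be the densities of $U$ and $T_a$. Then $f\ge g$ on $(-\infty,a)$, and $f/g$ is log-concave on $(a,\infty)$. Hence $\{x>a:f(x)>g(x)\}$ is an interval.

If this interval is empty, then $(x-a)(f-g)\le0$. If it has endpoints $x_1$ and $\infty$, then $(x-a)(x-x_1)(f-g)\ge0$. Both functions integrate to zero, so $f=g$ almost everywhere in these cases.

If it has finite endpoints $x_1,x_2$, then $(x-a)(x-x_1)(x-x_2)(f-g)\le0$. Integrating gives $\mathsf EU^3\le\mathsf ET_a^3$.

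Thus $\mathsf S(U)\le\mathsf S(T_a)$ in every case. Each $T_a$ is itself strongly log-concave with parameter $1$, so $\kappa$ is optimal. The proof of Theorem 2 now applies with $c=1-\kappa$. ∎

**Remark 2.** Taking $a=0$ gives $\kappa\ge\big(\frac{4-\pi}{\pi-2}\big)^2>0.565$. Numerical evaluation suggests $\kappa\approx0.61$, a value that we neither prove nor use. The best dimension-free constant in (6) thus lies between $0.565$ and $0.999$. We have not determined it.

### B. Inputs That Are Not Log-Concave

**Proposition 2.** *Let $X=B+\varepsilon W'$, where $B$ is uniform on $\{-1,1\}$ and $W'\sim\mathcal N(0,1)$ is independent of $B$. For all sufficiently small $\varepsilon>0$, we have $h(\hat X_1)>h(X)$, and $h(\hat X_s)$ is not monotone in $s$.*

*Proof.* Let $\varepsilon\le1$ and $\beta=1/(1+\varepsilon^2)$. Then $\hat X_1=\varphi(Y_1)$, where
$$\varphi(y)=(1-\beta)y+\beta\tanh(\beta y),\qquad\varphi'(y)\ge\tfrac14e^{-2|y|}.$$
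Consequently,
$$h(\hat X_1)=h(Y_1)+\mathsf E\log\varphi'(Y_1)\ge h(W)-\log4-2\sqrt3.$$
On the other hand, $h(X)\le\log2+h(\varepsilon W')\to-\infty$ as $\varepsilon\to0$. This proves the first claim. The second follows because $h(\hat X_s)$ has limits $h(X)$ at $s=0$ and $-\infty$ at $s=\infty$. ∎

## IV. Application to Remote Source Coding

An encoder observes a memoryless source $X$ through $M$ sensors with independent $\mathcal N(0,s_0I)$ noises. This is the full-cooperation benchmark for the CEO problem considered in [1]. The average of the observations is sufficient and has the form $Y_{s_0/M}$. The smallest achievable squared error is therefore $D_M=\mathsf{mmse}(s_0/M)$.

Let $\mathsf R_M$ be the remote rate-distortion function, and let $\mathsf R_U$ be the ordinary rate-distortion function of a source $U$. Define
$$\Delta_M=\lim_{\delta\downarrow0}\big[\mathsf R_X(\delta)-\mathsf R_M(D_M+\delta)\big].$$
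This compares the rates at which the direct and remote encoders come within $\delta$ of their respective error floors.

**Corollary 1.** *If $X$ is log-concave, then $\Delta_M$ exists and decreases strictly to zero as $M$ increases. With $c=10^{-3}$,*
$$\frac{cn}2\log\Big(1+\frac{s_0}{M\,N(X)}\Big)\le c\,[h(Y_{s_0/M})-h(X)]\le\Delta_M\le h(Y_{s_0/M})-h(X).$$

*Proof.* By [15], $\mathsf R_M(D_M+\delta)=\mathsf R_{\hat X_{s_0/M}}(\delta)$. By [16], every source with finite second moment and finite entropy satisfies
$$\mathsf R_U(\delta)=h(U)-\tfrac n2\log(2\pi e\delta/n)+o(1)\qquad(\delta\downarrow0).$$
Hence $\Delta_M=h(X)-h(\hat X_{s_0/M})$. Now apply Theorem 2 and, for the first inequality, the entropy power inequality. ∎

For a log-concave source, each added sensor thus raises the high-resolution cost of approaching the error floor. For the source in Proposition 2, a single noisy sensor can cost more than direct access to $X$.

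## V. Extension to General Noise Covariances

**Corollary 2.** *Let $X$ be log-concave, let $C$ be an invertible matrix, and let $K\succ0$. Then (7) also holds for $Y_s=CX+\sqrt s\,K^{1/2}W$ and $\hat X_s=\mathsf E[X|Y_s]$.*

*Proof.* Apply Theorem 2 to $K^{-1/2}CX$. Both entropies change by constants that do not depend on $s$. ∎

So the entropy decreases along every ray of noise covariances. It need not decrease in the positive semidefinite order.

**Theorem 3.** *Let $X\in\mathbb R^2$ have the log-concave density proportional to $\sqrt{x_1}\,e^{-x_1}$ on $\{|x_2|<x_1\}$. Let $h_{s,v}$ be the entropy of the conditional mean under Gaussian noise with covariance $\operatorname{diag}(s,v)$. There exist $0<s_1<s_2$ and $v>0$ such that $h_{s_1,v}<h_{s_2,v}$.*

*Proof.* Write $X=(R,RT)$, where $R$ is Gamma with shape $5/2$ and rate $1$, and $T$ is independent and uniform on $[-1,1]$. Direct integration gives $\mathsf ER^{-2}=4/3$ and $J(R)=2$. Write the observation as $Y=(Y',Y'')$, where $Y'=R+\sqrt sW_1$ and $Y''=X_2+\sqrt vW_2$. Put $\hat R=\mathsf E[R|Y']$ and
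$$\Phi(s)=h(\hat R)+\mathsf E\log\mathsf E[R^2|Y'],\qquad\Phi_0=h(R)+\mathsf E\log R^2 .$$

*Step 1: the limit $v\to\infty$.* The change-of-variables formula of [1] gives
$$h_{s,v}=h(Y)-\log(sv)+\mathsf E\log\det\operatorname{Cov}(X|Y).$$
The entropy $h(Y''|Y')$ lies between those of Gaussians with variances $v$ and $v+\operatorname{Var}X_2$. Thus $h(Y)=h(Y')+\frac12\log(2\pi ev)+o(1)$.

The posterior given $Y$ is the posterior given $Y'$, reweighted by $e^{-(Y''-x_2)^2/2v}$. This weight is bounded and tends to $e^{-W_2^2/2}$, which does not depend on $x$. Hence, almost surely,
$$\operatorname{Cov}(X|Y)\to\operatorname{Cov}(X|Y')=\operatorname{diag}\big(\operatorname{Var}(R|Y'),\ \tfrac13\mathsf E[R^2|Y']\big).$$

The log-determinants are uniformly integrable for $v\ge1$. They are bounded above by $\mathsf E[|X|^2\,|\,Y]$. For a lower bound, put $q(z)=z_1^2/2s+z_2^2/2v$. Jensen's inequality bounds the posterior density at observation $y$ by $\|p_X\|_\infty\exp\mathsf E\,q(y-X)$. The maximum entropy inequality then gives
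$$\log\det\operatorname{Cov}(X|Y)\ge-C_s(1+|X|^2+|W|^2)$$
with $C_s$ independent of $v$. Passing to the limit, and using the scalar change-of-variables formula for $h(\hat R)$, we obtain
$$h_{s,v}-\tfrac12\log(2\pi e/v)\to\Phi(s)-\log3.\tag{8}$$

*Step 2: $\limsup_{s\to0}\Phi(s)\le\Phi_0$.* Theorem 2 gives $h(\hat R)\le h(R)$. Also,
$$\mathsf E\big|\mathsf E[R^2|Y']-R^2\big|\le2\,\mathsf E|Y'^2-R^2|\to0.$$
Apply the inequality $\log u\le\log(R^2+\varepsilon)+|u-R^2|/\varepsilon$ with $u=\mathsf E[R^2|Y']$. Let $s\to0$ and then $\varepsilon\to0$.

*Step 3: $\Phi(s)>\Phi_0$ for small $s$.* By (2), (4) and $J(Y')\le J(R)=2$, we have $h(\hat R)\ge h(R)-s$. Let $\ell(u)=u-1-\log u\ge0$. Since $\mathsf E[R^2|Y']\ge\hat R^2$ and $\mathsf E[R/\hat R]=1$,
$$\Phi(s)-\Phi_0\ge-s+2\,\mathsf E\,\ell(R/\hat R).$$
Tweedie's formula gives $\mathsf E(\hat R-Y')^2=s^2J(Y')\le2s^2$. Therefore $(\hat R-R)/\sqrt s\to W_1$ and $\ell(R/\hat R)/s\to W_1^2/(2R^2)$ in probability. By Fatou's lemma,
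$$\liminf_{s\to0}\frac{\Phi(s)-\Phi_0}s\ge-1+\mathsf ER^{-2}=\frac13 .$$

Choose $s_2$ with $\Phi(s_2)>\Phi_0$. By Step 2, there is $s_1<s_2$ with $\Phi(s_1)<\Phi(s_2)$. By (8), every sufficiently large $v$ works. ∎

**Remark 3.** In Theorem 3, the noisier estimate is smaller in convex order but has larger entropy. By [6], the less noisy estimate is not log-concave, although the input is.

## Appendix A: Proof of Theorem 1

### A. Moment Maps

Call a centered vector $\xi$ *regular* if it has density $e^{-V}$ on a bounded open convex set, where $V$ is smooth and convex, and $V$ and all its derivatives are bounded. We use three known facts about such vectors. None of them requires isotropy.

**(F1)** ([11]; [12, Sec. 1 and Thm. 1.1].) There is a smooth convex $\psi:\mathbb R^n\to\mathbb R$, tending to infinity at infinity, such that $\nu=e^{-\psi}dy$ is a probability measure and $\nabla\psi$ pushes $\nu$ to the law of $\xi$. The Hessian $H=\nabla^2\psi$ is positive definite and bounded.

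We take expectations under $\nu$, identify $\xi$ with $\nabla\psi$, and write $\Gamma(f,g)=\langle H^{-1}\nabla f,\nabla g\rangle$.

**(F2)** ([12, Lemma 4.3]; [8, Lemma 3.1].) The operator
$$Lf=\operatorname{tr}(H^{-1}\nabla^2f)-\langle\nabla V(\xi),\nabla f\rangle$$
satisfies $\mathsf E[g\,Lf]=-\mathsf E\,\Gamma(f,g)$ when $f$ or $g$ has compact support. Entrywise,
$$LH=-H+H\,\nabla^2V(\xi)\,H+Q,\qquad Q_{kl}=\operatorname{tr}(H^{-1}\partial_kH\,H^{-1}\partial_lH).\tag{9}$$

**(F3)** (Brascamp–Lieb [13].) For bounded smooth $f$, we have $\operatorname{Var}f\le\mathsf E\,\Gamma(f,f)$.

We also use ordinary integration by parts. If $f$ is bounded and smooth and $\partial_kf\in L^1(\nu)$, then
$$\mathsf E\,\partial_kf=\mathsf E[\xi_kf].\tag{10}$$
In particular, $\mathsf EH=\operatorname{Cov}\xi$. The next lemma is a version of the cutoff arguments in [8], [9].

**Lemma 2.** *If $f$ is smooth and bounded and $Lf$ is bounded below, then $\mathsf ELf=0$.*

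*Proof.* Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The functions $\chi_\rho=\zeta(\psi/\rho)$ have compact support and increase to $1$ as $\rho\to\infty$. They satisfy
$$L\chi_\rho=\rho^{-1}\zeta'(\psi/\rho)L\psi+\rho^{-2}\zeta''(\psi/\rho)\Gamma(\psi,\psi).$$
The function $L\psi=n-\langle\nabla V(\xi),\xi\rangle$ is bounded. With $q(u)=\int_u^\infty|\zeta''|$, (F2) gives
$$\rho^{-1}\mathsf E\big[|\zeta''(\psi/\rho)|\,\Gamma(\psi,\psi)\big]=\mathsf E[q(\psi/\rho)L\psi]=O(1).$$
Hence $\mathsf E|L\chi_\rho|=O(1/\rho)$, and $\mathsf E[\chi_\rho Lf]=\mathsf E[fL\chi_\rho]\to0$. Monotone convergence completes the proof. ∎

### B. Four Estimates

Define
$$G=H-I,\qquad P=(H^{1/2}-I)^2,\qquad D_k=\mathsf E\operatorname{tr}(\partial_kH\,H^{-1}\partial_kH),$$
$$\sigma_{ijk}=\mathsf E[G_{ij}\xi_k],\qquad r_{ijk}=\mathsf E[P_{ij}\xi_k].$$
Write $\sigma_k$ and $r_k$ for the symmetric matrices obtained by fixing the last index.

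**Lemma 3.** *Let $\xi$ be regular, with $\operatorname{Cov}\xi\preceq I$ and $\nabla^2V\succeq\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\succeq0$. Then $\sigma_{ijk}=\frac12\mathsf E[\xi_i\xi_j\xi_k]$, and*
$$\mathsf E\operatorname{tr}H^2\ge\mathsf E\operatorname{tr}(\Lambda H^3)+2\sum_kD_k,\tag{11}$$
$$\mathsf E\operatorname{tr}H^3\ge\mathsf E\operatorname{tr}(\Lambda H^4)+3\|\sigma\|^2,\tag{12}$$
$$D_k\ge\|\sigma_k-r_k\|^2,\tag{13}$$
$$\mathsf E\operatorname{tr}\big(\Lambda G^2(H+I)\big)\ge\sum_{i,j,k}\frac{\lambda_i+\lambda_j}2\big[2(\sigma_{ijk}+r_{ijk})^2+r_{ijk}^2\big].\tag{14}$$

*Proof.* At a fixed point, use an orthonormal eigenbasis of $H$, with eigenvalues $\eta_i$. Let $\psi_{ijk}$ denote the third derivatives of $\psi$. From (9) and the product rule,
$$\tfrac12L\operatorname{tr}H^2=-\operatorname{tr}H^2+\operatorname{tr}(H^3\nabla^2V)+\sum_{i,j,k}\psi_{ijk}^2\Big(\frac{\eta_k}{\eta_i\eta_j}+\frac1{\eta_k}\Big),$$
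$$\tfrac13L\operatorname{tr}H^3=-\operatorname{tr}H^3+\operatorname{tr}(H^4\nabla^2V)+\sum_{i,j,k}\psi_{ijk}^2\Big(\frac{\eta_k^2}{\eta_i\eta_j}+\frac{\eta_i}{\eta_k}+\frac{\eta_j}{\eta_k}\Big).$$
Both right sides are bounded below, so both have mean zero by Lemma 2.

In the first sum, symmetrize in $i,k$ and use $\eta_k/\eta_i+\eta_i/\eta_k\ge2$; this is the key observation of [8]. The sum is at least
$$2\sum_{i,j,k}\psi_{ijk}^2/\eta_j=2\sum_k\operatorname{tr}(\partial_kH\,H^{-1}\partial_kH),$$
which does not depend on the orthonormal basis. This proves (11).

Since $H$ is bounded, (11) also shows that $\nabla^3\psi\in L^2(\nu)$. In the original coordinates, (10) now gives $\sigma_{ijk}=\mathsf E\psi_{ijk}$, so $\sigma$ is fully symmetric. It also gives $\mathsf E[\xi_i\xi_j\xi_k]=\mathsf E\,\partial_k(\xi_i\xi_j)=2\sigma_{ijk}$.

In the second sum, the three terms in parentheses have product $1$, so their sum is at least $3$. Together with $\mathsf E\|\nabla^3\psi\|^2\ge\|\sigma\|^2$, this proves (12).

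For (13), keep the direction $k$ fixed and express the matrices in an eigenbasis of $H$. Differentiating $H^{1/2}H^{1/2}=H$ gives
$$(\partial_kH^{1/2})_{ij}=\frac{(\partial_kH)_{ij}}{\sqrt{\eta_i}+\sqrt{\eta_j}}.$$
Since $4/(\sqrt{\eta_i}+\sqrt{\eta_j})^2\le\frac12(1/\eta_i+1/\eta_j)$, we obtain
$$D_k\ge\mathsf E\|2\partial_kH^{1/2}\|^2\ge\|2\,\mathsf E\,\partial_kH^{1/2}\|^2.$$
Now $2(H^{1/2}-I)=G-P$, so (10) gives (13).

For (14), use the identity
$$(u^2-1)^2(u^2+1)-2(2u^2-2u)^2-(u-1)^4=u(u+4)(u-1)^4.$$
The right side is nonnegative for $u\ge0$. Substituting $H^{1/2}$ for $u$ gives
$$G^2(H+I)\succeq2(G+P)^2+P^2.$$
For symmetric $B$, we have $\operatorname{tr}(\Lambda B^2)=\sum_{i,j}\frac{\lambda_i+\lambda_j}2B_{ij}^2$. Finally, $\operatorname{Cov}\xi\preceq I$ implies Bessel's inequality $\mathsf Ef^2\ge\sum_k(\mathsf E[f\xi_k])^2$. Apply it to the entries of $G+P$ and of $P$. ∎

### C. Completion of the Proof

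By scaling, take $s=1$. We may assume that $U$ is regular and that its potential has Hessian at least $I$. To see this, replace $U$ by $\sqrt{1-\varepsilon}\,U+\sqrt\varepsilon\,W$, condition on a large ball, and center. These operations preserve strong log-concavity with parameter $1$, the first by Prékopa's theorem. The moments up to order three converge as the radius grows and $\varepsilon\to0$. Both sides of (6) are continuous in these moments, because $\operatorname{Cov}U$ is nonsingular.

Rotate so that $A=\operatorname{Cov}U$ is diagonal. By [13], $A\preceq I$. Put $b=\operatorname{tr}(I-A)$.

*Step 1: unnormalized third moments.* Apply Lemma 3 with $\xi=U$ and $\Lambda=I$. Here $b=\mathsf E\operatorname{tr}(I-H)$, and
$$(I-H)-(H^2-H^3)=G^2(H+I),$$
$$(I-H)-(H^3-H^4)=G^2(H^2+H+I)\succeq G^2(H+I).$$
Thus (11)–(14) give
$$b\ge2\|\sigma-r\|^2+2\|\sigma+r\|^2+\|r\|^2,\qquad b\ge3\|\sigma\|^2+2\|\sigma+r\|^2+\|r\|^2.$$
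Adding these, we find
$$2b\ge9\|\sigma\|^2+4\langle\sigma,r\rangle+8\|r\|^2=\tfrac{17}2\|\sigma\|^2+8\|r+\sigma/4\|^2 .$$
Therefore
$$\tfrac14\|\mathsf EU^{\otimes3}\|^2\le\tfrac4{17}\,b.\tag{15}$$

*Step 2: isotropic coordinates.* Now apply Lemma 3 with $\xi=A^{-1/2}U$ and $\Lambda=A$, so that $0<\lambda_i\le1$. From here on, $H,G,D_k,\sigma,r$ refer to this vector. We have $\mathsf EG=0$ and
$$\mathsf S(U)=4\sum_{i,j,k}\lambda_k\sigma_{ijk}^2,\qquad\sum_{i,j,k}\lambda_i\lambda_j\lambda_k\,\sigma_{ijk}^2\le\tfrac4{17}\,b,\tag{16}$$
where the second relation restates (15).

The symmetry of $\nabla^3\psi$, (F3), and Bessel's inequality give
$$D_k=\sum_j\mathsf E\,\Gamma(H_{kj},H_{kj})\ge\mathsf E(G^2)_{kk}\ge\|\sigma_k\|^2.\tag{17}$$
Substitute $H^2=I+2G+G^2$ and $H^3=I+3G+G^2+G^2(H+I)$ in (11). Using (17), we get
$$\begin{aligned}b&\ge2\sum_kD_k-\sum_k(1-\lambda_k)\,\mathsf E(G^2)_{kk}+\mathsf E\operatorname{tr}\big(\Lambda G^2(H+I)\big)\\&\ge\sum_k(1+\lambda_k)D_k+\mathsf E\operatorname{tr}\big(\Lambda G^2(H+I)\big).\end{aligned}$$
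Bound $\frac18\lambda_kD_k$ by (17), the remaining $(1+\frac78\lambda_k)D_k$ by (13), and the last term by (14). Minimizing over each $r_{ijk}$ separately gives
$$b\ge\sum_{i,j,k}\Big[\frac{\lambda_k}8+m\Big(\lambda_k,\frac{\lambda_i+\lambda_j}2\Big)\Big]\sigma_{ijk}^2,\tag{18}$$
where, with $\alpha=1+\frac78x$,
$$m(x,y)=\min_{z\in\mathbb R}\Big\{\alpha(1-z)^2+y\big[2(1+z)^2+z^2\big]\Big\}=\frac{y(9\alpha+2y)}{\alpha+3y}.$$

*Step 3: symmetrization.* The function $m$ is a minimum of affine functions of $(x,y)$, so it is concave. Hence
$$\bar m(x,y,z)=m\big(x,\tfrac{y+z}2\big)+m\big(y,\tfrac{x+z}2\big)+m\big(z,\tfrac{x+y}2\big)$$
is concave and symmetric on $[0,1]^3$. We claim that on this cube
$$\bar m(x,y,z)\ge4(x+y+z)-\tfrac5{13}\,xyz.\tag{19}$$
The difference of the two sides is concave in each variable separately, so it suffices to check the vertices:

| $(x,y,z)$ | $\bar m$ | Right side of (19) |
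|---|---|---|
| $(0,0,0)$ | $0$ | $0$ |
| $(1,0,0)$ | $0+2\cdot2=4$ | $4$ |
| $(1,1,0)$ | $2\cdot\frac{143}{54}+\frac{11}4=\frac{869}{108}$ | $8$ |
| $(1,1,1)$ | $3\cdot\frac{151}{39}=\frac{151}{13}$ | $\frac{151}{13}$ |

Since $\sigma$ is fully symmetric, we may replace $m$ in (18) by $\frac13\bar m(\lambda_i,\lambda_j,\lambda_k)$. Then (19) and (16) give
$$b\ge\frac{33}8\sum_{i,j,k}\lambda_k\sigma_{ijk}^2-\frac5{39}\sum_{i,j,k}\lambda_i\lambda_j\lambda_k\sigma_{ijk}^2\ge\frac{33}{32}\,\mathsf S(U)-\frac{20}{663}\,b .$$
We conclude that $\mathsf S(U)\le\frac{21856}{21879}\,b\le0.999\,b$. ∎

## Appendix B: Proof of Lemma 1

Put $t=1/s$ and $\theta_t=tX+B_t$, where $B$ is a standard Brownian motion independent of $X$. Then $(X,\theta_t/t)$ has the law of $(X,Y_s)$. The posterior given $\theta_t=\theta$ has density proportional to
$$e^{\langle\theta,x\rangle-t|x|^2/2}\,p_X(x).$$
Denote its mean, its covariance and its value of $\mathsf S$ by $a$, $A$ and $S$. These are smooth functions of $(t,\theta)$ for $t>0$.

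Differentiation in $\theta$ gives $\nabla a=A\succ0$. It also shows that $\partial_kA$ is the $k$th slice of the third central moment tensor, so
$$S=\sum_k\|A^{-1/2}(\partial_kA)A^{-1/2}\|^2.$$
The map $\theta\mapsto a$ is injective, being the gradient of a strictly convex function. With $F=\log\det A$, a change of variables as in [1] gives
$$h(\hat X_{1/t})=h(\theta_t)+\mathsf EF(t,\theta_t).\tag{20}$$

Let $\mathcal L=\partial_t+\frac12\Delta+\langle a,\nabla\rangle$. The kernel $e^{\langle\theta,x\rangle-t|x|^2/2}$ is annihilated by $\partial_t+\frac12\Delta$. By the quotient rule, $\mathcal L$ annihilates the posterior expectation of every polynomial in $x$. Consequently, $\mathcal LA=-\mathcal L(aa^T)=-A^2$, and
$$\mathcal LF=\operatorname{tr}(A^{-1}\mathcal LA)-\tfrac12S=-\operatorname{tr}A-\tfrac12S.$$

Theorem 1 gives $\operatorname{tr}A+S\le n/t$, and hence $|\nabla F|^2\le nS\le n^2/t$. Thus $F(t,\theta_t)$ is integrable, and $\mathcal LF$ and $\nabla F$ are bounded when $t$ is bounded away from zero. Itô's formula reads
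$$dF(t,\theta_t)=\big[\mathcal LF+\langle X-a,\nabla F\rangle\big]dt+\langle\nabla F,dB_t\rangle .$$
The stochastic integral has mean zero. So does $\langle X-a,\nabla F\rangle$, by conditioning on $\theta_t$. It follows that
$$\frac d{dt}\mathsf EF(t,\theta_t)=-\mathsf{mmse}(s)-\tfrac12\mathsf ES,$$
and the right side is continuous by bounded convergence.

Next, $h(\theta_t)=\frac n2\log(2\pi et)+I(X;\theta_t)$. The I-MMSE relation [2] therefore gives
$$\frac d{dt}h(\theta_t)=\frac n{2t}+\frac12\mathsf{mmse}(s).$$
Substituting both derivatives in (20), we obtain
$$\frac d{dt}h(\hat X_{1/t})=\tfrac12\big[ns-\mathsf{mmse}(s)-\mathsf E\,\mathsf S(X|Y_s)\big].$$
Multiplying by $dt/ds=-s^{-2}$ and using (4) proves (5). ∎
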